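# Near-Minimax Linear Approximation of Representation Coefficients Beyond Hilbert Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a signal lies in a ball of a Hilbert space, linear processing of its generalized samples yields a minimax approximation of its representation coefficients in every $\ell_p$ norm. We ask for which other norm priors linear processing stays within a constant factor of the minimax error, uniformly over all finite families of sampling and analysis functionals.

For $2<p<\infty$ and real priors with an unconditional basis, we give a complete answer. Disjointly supported signals must satisfy a lower $\ell_2$ estimate, and an upper $\ell_2$ estimate when their norms are equal. Casazza and Nielsen showed that these conditions are necessary. We prove that they are sufficient, with one constant for all $2\le p\le\infty$, where the linear map may depend on $p$. In particular, for $2<p<\infty$, a Banach space in which all operators from subspaces into $\ell_p$ extend need not be isomorphic to a Hilbert space. Finally, we construct a prior which satisfies the conditions, but for which no constant factor is possible for any $1\le p<2$.

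## I. Introduction

A continuous-time signal is usually analyzed through its inner products with a family of functions, such as wavelets or Gabor atoms. The acquisition device supplies inner products with a different family. The desired coefficients must therefore be inferred from these generalized samples, together with prior knowledge of the signal.

Dvorkind, Kirshner, Eldar and Porat [1] treat the case where the prior is a bound on a Hilbert norm. Their solution projects the signal orthogonally onto the sampling space and then applies the analysis functions. It is linear in the samples, and by [1, Theorem 3] it is minimax whichever $\ell_p$ norm measures the error.

Many priors are not Hilbertian. Most smoothness classes, for instance, are described by a norm on the moduli of wavelet coefficients. We would like to know for which priors of this kind linear processing remains adequate, in the sense that nonlinear methods gain at most a fixed factor, whatever the device and the analysis functions.

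For $p=\infty$ this is always so, by the Hahn–Banach theorem [2]. For $1\le p\le2$, Maurey's extension theorem [3] covers all priors of type 2. Related results for noisy data appear in [4], [5]. If one linear reconstruction is required to serve all analysis functions, then the theorem of Lindenstrauss and Tzafriri [6] forces the prior to be equivalent to a Hilbert norm.

The range $2<p<\infty$ is more rigid than either of its endpoints. Casazza and Nielsen [7] studied the equivalent property $M_p$, that operators from subspaces into $\ell_p$ extend to the whole space (see also [8]). They proved that a Banach lattice with this property is a weak Hilbert space [9] and satisfies a lower 2-estimate. Thus, for some $K\ge1$, all disjointly supported $x_1,\dots,x_n$ obey

$$
K^{-1}\Big(\sum_{k=1}^n\|x_k\|^2\Big)^{1/2}\le\Big\|\sum_{k=1}^nx_k\Big\|\le K\sqrt n\,\max_k\|x_k\|. \tag{1}
$$

To our knowledge, no non-Hilbertian space was known to have $M_p$ for any $2<p<\infty$. Nor was it known whether the property depends on $p$ in this range.

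We settle these questions for priors with an unconditional basis. First, we show that (1) is sufficient, with a constant independent of $p\in[2,\infty]$. This applies to the dual of the 2-convexified Tsirelson space, which is not isomorphic to a Hilbert space. Second, under (1) we prove the conclusion of Maurey's theorem for every 2-uniformly smooth error norm. As a result, the formula of [1], computed in a suitable inner product, is near-minimax for $2\le p<\infty$. Third, we show that the restriction $p\ge2$ cannot be relaxed.

The proof starts from the fact, due to Nielsen and Tomczak-Jaegermann [10], that weak Hilbert lattices are extremely close to Hilbert space. Closeness of this kind was used for a different purpose by Johnson and Szankowski [11]. Our main step is to put an arbitrary Hilbert space contraction into nearly block tridiagonal form with respect to an approximate martingale. Each block then acts inside a Euclidean part of the prior.

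The paper is organized as follows. Section II fixes notation, and Section III formulates the problem. The main results are stated in Section IV and proved in Sections V–VII. Section VIII gives the example for $p<2$.

## II. Mathematical Preliminaries

All spaces are real. A *prior* is an infinite-dimensional Banach space $X$ with a normalized 1-unconditional basis $\{b_i\}$. This means that the norm of $x=\sum_ix[i]b_i$ is a nondecreasing function of the moduli $|x[i]|$. Every unconditional basis has this property in an equivalent norm.

Products and moduli of vectors are taken coordinatewise, $1_A$ is the indicator of a set $A$, and vectors are *disjoint* if their supports are. We write $\|x\|_2$ for the $\ell_2$ norm of the coordinates. We set $\exp_0(t)=t$ and $\exp_{k+1}(t)=2^{\exp_k(t)}$.

A subspace is *$D$-Euclidean* if it carries an inner product norm with $|x|\le\|x\|\le D|x|$. By John's theorem, every $N$-dimensional space is $\sqrt N$-Euclidean. Every such space also has an Auerbach basis, that is, a basis of unit vectors whose coefficient functionals have norm one.

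A normed space $F$ is *$\sigma$-smooth*, $\sigma\ge1$, if

$$
\|f+g\|^2+\|f-g\|^2\le2\|f\|^2+2\sigma^2\|g\|^2,\qquad f,g\in F. \tag{2}
$$

For $2\le p<\infty$, the space $\ell_p$ is $\sqrt{p-1}$-smooth [12].

We use one renorming result [13, Theorem 1.f.7 and Proposition 1.d.8]. Suppose that $1<r<s$, and that disjoint vectors satisfy $\|\sum x_k\|\le B(\sum\|x_k\|^s)^{1/s}$. Then there is an equivalent 1-unconditional norm, with equivalence constant depending only on $B,r,s$, for which

$$
\big\|(|x|^r+|y|^r)^{1/r}\big\|^r\le\|x\|^r+\|y\|^r\quad\text{for all }x,y. \tag{3}
$$

Unless stated otherwise, $C$ denotes a constant that depends only on the $K$ of (1) and may change from line to line. We do not attempt to make these constants small.

## III. Problem Formulation

Let $S^*:X\to\mathbb R^n$ and $W^*:X\to\mathbb R^m$ be bounded linear maps, whose entries are the sampling and analysis functionals. We observe $c=S^*x$ without noise, we know that $\|x\|\le1$, and we wish to approximate $W^*x$. The minimax error and its linear counterpart are

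$$
e_{mx}=\inf_{\Phi}\sup_{\|x\|\le1}\|W^*x-\Phi(S^*x)\|_p,\qquad
e_{lin}=\inf_{G}\sup_{\|x\|\le1}\|W^*x-GS^*x\|_p .
$$

Here $\Phi$ ranges over all maps and $G$ over all matrices. Since one map must serve all data, the worst case is taken over the whole ball. Let $\Lambda_p(X)\in[1,\infty]$ be the least constant such that $e_{lin}\le\Lambda_p(X)e_{mx}$ for all $n,m,S^*,W^*$.

Let $M_p(X)$ be the least constant such that, for all $m$, every operator $u:E\to\ell_p^m$ on a finite-dimensional subspace $E\subset X$ has an extension to $X$ of norm at most $M_p(X)\|u\|$. Taking coordinatewise limits, the same constant serves for all subspaces and for the target $\ell_p$. Its finiteness is property $M_p$.

**Lemma 1:** For $1\le p\le\infty$, we have $\Lambda_p(X)\le M_p(X)\le4\Lambda_p(X)$.

*Proof:* Let $\rho$ be the norm of $W^*$ on $\ker S^*$. The signals $\pm x\in\ker S^*$ have the same samples, so $e_{mx}\ge\rho$. Analyzing any signal of the unit ball that is consistent with $c$ gives $e_{mx}\le2\rho$. The error operators $W^*-GS^*$ are exactly the extensions of $W^*|_{\ker S^*}$. This proves the first inequality.

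For the second, let $u:E\to\ell_p^m$ be given. Choose finitely many unit functionals on $X$ with $\|y\|\le2\max_k|\phi_k(y)|$ on $E$, and let $X_0$ be their common kernel. Extending $u$ by zero on $X_0$ gives an operator on $E\oplus X_0$ of norm at most $2\|u\|$. Let $W^*$ be any bounded extension of it, and choose $S^*$ with kernel $E\oplus X_0$. Then $e_{lin}\le4\Lambda_p(X)\|u\|$, and the optimal error operator extends $u$. □

## IV. Near-Minimax Linear Approximation

Our main result is the following characterization.

**Theorem 1:** For a real Banach space $X$ with a normalized 1-unconditional basis, the following are equivalent:

1. $\Lambda_p(X)<\infty$ for some $2<p<\infty$.
2. Condition (1) holds for some $K$.
3. $\sup_{2\le p\le\infty}\Lambda_p(X)<\infty$.

The supremum is bounded in terms of $K$ alone. The same statements hold with $M_p$ in place of $\Lambda_p$.

The dual of the 2-convexified Tsirelson space is a 2-concave weak Hilbert space, and hence satisfies (1). It is not isomorphic to a Hilbert space [9], [14]. This leads to the following corollary.

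**Corollary 1:** There are a Banach space $X$, not isomorphic to a Hilbert space, and a constant $C$ with the following property. For every $2\le p\le\infty$, every operator $u$ from a subspace of $X$ into $\ell_p$ extends to $X$ with norm at most $C\|u\|$.

The next theorem explains where the linear methods come from.

**Theorem 2:** Let the prior $X$ satisfy (1), and let $u:E\to F$ be a bounded operator from a subspace of $X$ into a $\sigma$-smooth Banach space. There is a positive semidefinite quadratic form $q$ on $X$ such that

$$
q(x)\le\|x\|^2\quad(x\in X),\qquad \|uy\|\le C\sigma\|u\|\,q(y)^{1/2}\quad(y\in E).
$$

Consequently, $u$ has an extension of norm at most $C\sigma\|u\|$ that factors through a Hilbert space.

The extension is obtained by projecting orthogonally onto the closure of $E$ in the Hilbert space defined by $q$.

**Corollary 2:** Let the prior $X$ satisfy (1) and let $2\le p<\infty$. Given $S^*$ and $W^*$, there is an inner product on $X$ for which the estimate $d=W^*P_{\mathcal S}x$ of [1] has worst-case $\ell_p$ error at most $C\sqrt p\,e_{mx}$. Here $P_{\mathcal S}$ is the orthogonal projection onto $(\ker S^*)^\perp$ in the completion.

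*Proof:* Apply Theorem 2 to $W^*|_{\ker S^*}$. Add to $q/2$ a small positive multiple of $\|S^*x\|_2^2+\|W^*x\|_2^2+\sum_i2^{-i}x[i]^2$. This gives an inner product norm, dominated by that of $X$, in which $S^*$ and $W^*$ are continuous. Since $S^*$ has finite rank, its kernel in $X$ is dense in its kernel in the completion. Hence $\|W^*P_{\mathcal S^\perp}x\|_p\le C\sqrt p\,\rho\|x\|$, and $\rho\le e_{mx}$. □

### A. Two Reductions

In Theorem 1, statement 3 trivially implies statement 1. The implication from 1 to 2 is due to [7], and a short proof is included in the Appendix. It remains to assume (1) and prove the upper bounds.

It suffices to work in the span of finitely many basis vectors, with constants independent of their number. Indeed, let $E'\subset E$ be finite-dimensional. For large $N$, the truncation $R$ to the first $N$ coordinates satisfies $\|Ry\|\ge\|y\|/2$ on $E'$. Apply the finite-dimensional result to $Ry\mapsto uy$, and compose the resulting form or extension with $R$. Then take a pointwise cluster point as $E'$ increases. *In Sections V–VII, $X$ is therefore finite-dimensional.*

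We may also improve the norm. Let $s=7/4$, and let the $x_k$ be disjoint with $\sum\|x_k\|^s=1$. At most $2^{(l+1)s}$ of them have norm in $(2^{-l-1},2^{-l}]$. Thus (1) gives

$$\Big\|\sum x_k\Big\|\le K\sum_{l\ge0}2^{(l+1)s/2-l}\le C.$$

We may therefore assume (3) with $r=3/2$.

Next, replace $\|x\|$ by the supremum of $(\sum_k\|x1_{A_k}\|^2)^{1/2}$ over all partitions of the coordinates. This norm is equivalent by (1), and it retains (3) because $r\le2$. It also satisfies

$$
\|x+y\|^2\ge\|x\|^2+\|y\|^2\quad\text{for disjoint }x,y. \tag{4}
$$

After normalizing the basis and adjusting $K$, we have (1), (3) and (4) simultaneously.

## V. Local Structure of the Prior

### A. Euclidean Subspaces

The first lemma is a version of the structure theorem of [10]. We prove it in the form that we need.

**Lemma 2:** There is $D=D(K)$ with the following property. For each $n\ge1$ there is a set $I(n)$ of at most $n$ coordinates such that every subspace of dimension at most $\exp_{10}(n)$ whose vectors vanish on $I(n)$ is $D$-Euclidean.

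*Proof:* *Step 1: vectors with small support.* Let $M=4^g$, $g\ge1$. Consider a vector $y$ with $\|y\|_2=1$ and at most $M$ nonzero coordinates. For $0\le l<g$, let $n_l$ count its coordinates with modulus in $(2^{-l-1},2^{-l}]$, and let $n_g$ count the remaining nonzero ones. Then $\sum_ln_l4^{-l}\le5$. Call $(n_0,\dots,n_g)$ the profile of $y$.

Suppose that $2M$ disjoint vectors have the same profile. Label some of them $y_{h,k}$, with $1\le h\le g$ and $1\le k\le4^h$, and put $z=\sum2^{-h}y_{h,k}$. By (1),

$$\|z\|\ge K^{-1}\sqrt g\,\min\|y_{h,k}\|.$$

For $1\le t\le2g$, let $z_t$ be the part of $z$ coming from those coordinates of the $y_{h,k}$ whose level $l$ satisfies $h+l=t$. Applying (1) to basis vectors gives

$$\|z_t\|^2\le K^24^{-t}\sum_{h+l=t}4^hn_l\le5K^2.$$

Applying (1) to the $z_t$ gives $\|z\|\le K^2\sqrt{10g}$. Hence $\min\|y_{h,k}\|<4K^3$.

Take a maximal disjoint family of vectors with at most $M$ nonzero coordinates and $\|y\|>4K^3\|y\|_2$. Let $I$ be the union of their supports. Counting profiles, $|I|\le2M^2(M+1)^{g+1}$. By maximality, $\|y\|\le4K^3\|y\|_2$ whenever $y$ vanishes on $I$ and has at most $M$ nonzero coordinates.

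*Step 2: disjoint vectors.* Given $m\ge2$, choose $M\in[K^2m,4K^2m]$. We claim that any $m$ disjoint vectors vanishing on $I$ satisfy

$$
\Big\|\sum x_k\Big\|^2\le C\sum\|x_k\|^2. \tag{5}
$$

Assume that $\sum\|x_k\|^2=1$. Put $x=\sum x_k$ and $\varepsilon=m^{-1/2}$. Since $\|x\|_2\le K$, at most $M$ coordinates of $x$ exceed $\varepsilon$ in modulus. They contribute at most $4K^4$ to its norm.

Cut the rest of each $x_k$ into disjoint pieces with norms in $(\varepsilon,2\varepsilon]$, and one remainder of norm at most $\varepsilon$. By the lower estimate in (1), there are at most $(K^2+1)m$ pieces altogether. By the upper estimate, their sum has norm at most $2K\sqrt{K^2+1}$. This proves (5).

*Step 3: more vectors.* If (5) holds for $m$ vectors, then it holds for $4^{m-1}$ vectors with constant $5K^2C$. To see this, normalize as above and sort the vectors by norm into $m$ dyadic levels, as in Step 1. By (1), the squared norms of the level sums add up to at most $5K^2$.

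For large $n$, take $m=\lfloor\log_2n\rfloor$. Then $|I|\le n$, and thirteen iterations give (5) for $\exp_{12}(n)$ vectors.

*Step 4: subspaces.* Let $g_1,\dots,g_N$ be an Auerbach basis of a subspace vanishing on $I$, and let $a=\sum|g_k|$. Round the entries of each $g_k/a$ to multiples of $1/(2N^2)$. This moves each $g_k$ by at most $1/(2N)$, and hence each vector $g$ of the subspace by at most $\|g\|/2$.

The rounded vectors lie in the span of at most $(4N^2+1)^N$ disjoint restrictions of $a$. For $N\le\exp_{10}(n)$, that span is $C$-Euclidean by (1) and (5). This proves the lemma for large $n$. For the remaining $n$, take $I(n)=\emptyset$ and use John's theorem. □

Let $Q_n$ be the projection that erases the coordinates in $I(n)$. Averaging over signs shows that (5) holds for up to $\exp_{10}(n)$ disjoint vectors in its range.

### B. A Convexity Inequality

We next show that the norm has quadratic convexity, up to a small error, in directions that avoid $I(n)$. The use of a probability measure to control the restrictions of a vector follows an idea of Pisier [15].

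**Lemma 3:** There are linear functionals $J_x$, positively homogeneous in $x$ and with $\|J_x\|\le2\|x\|$, such that for all $x,v\in X$ and $n\ge1$,

$$
\|Q_nv\|^2\le C\big(\|x+v\|^2-\|x\|^2-J_x(v)\big)+2\cdot4^{-n}\|x\|^2. \tag{6}
$$

*Proof:* By homogeneity, assume $\|x\|=1$; the case $x=0$ is trivial. By (3), $h\mapsto\|x|h|^{1/r}\|^r$ is a seminorm. It is at most $\|h\|_\infty$ and equals one at $h=1$. A supporting functional at this point is a probability measure $\lambda$ on the support of $x$, and

$$
\|xh\|\ge\|h\|_{L_r(\lambda)}\ge\|h\|_{L_1(\lambda)}\quad\text{for all }h. \tag{7}
$$

With (4), this gives, for every set $B$,

$$
\|x1_B\|^2\le1-(1-\lambda(B))^2\le2\lambda(B). \tag{8}
$$

Put $h=v/x$ on the support of $x$, and define

$$
J_x(v)=2\int h\,d\lambda,\qquad T=\int\min(h^2,|h|)\,d\lambda,\qquad \Delta=\|x+v\|^2-1-J_x(v).
$$

For $r=3/2$ there is $\kappa>0$ with $|1+t|^r\ge1+rt+\kappa\min(t^2,|t|)$ for all real $t$. Using (7) and $s^{2/r}\ge1+\frac2r(s-1)$, we obtain $\Delta\ge\kappa T$.

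Let $L=\{i:|v[i]|>2|x[i]|\}$. On $L$ we have $|x+v|\ge|v|/2$. By (4), (7) and $s^2\ge2s-1$,

$$
\|x+v\|^2\ge\tfrac14\|v1_L\|^2+2\int_{L^c}(1+h)\,d\lambda-1\ge\tfrac14\|v1_L\|^2+1+J_x(v)-3T.
$$

Thus $\|v1_L\|^2\le C\Delta$.

For $0\le k\le n$, let $B_k=\{2^{-k}<|h|\le2^{1-k}\}$. By (8), $\sum_k\|v1_{B_k}\|^2\le8T$. Outside $L$ and the $B_k$ we have $|v|\le2^{-n}|x|$. Applying (5) to the $n+2$ pieces of $Q_nv$ on these sets gives $\|Q_nv\|\le C\sqrt\Delta+2^{-n}$, and (6) follows. □

## VI. Replacing the Prior by an Ellipsoid

Both upper bounds follow from one proposition. It requires smoothness only outside a bounded number of directions at each point.

**Proposition 1:** Let $M\ge64$ be an integer, and suppose that all subspaces of $X$ of dimension at most $\exp_6(M)$ are $D_0$-Euclidean. Let $u:E\to F$ map a subspace of $X$ into a normed space, with $\|u\|\le\sigma$. Suppose that for each $f\in F$ there is a subspace $E_f\subset E$, of codimension at most $M$, such that

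$$
\|f+uy\|^2\le\|f\|^2+\sigma^2\|y\|^2,\qquad y\in E_f. \tag{9}
$$

Then there is a positive semidefinite form $q$ with $q(x)\le\|x\|^2$ on $X$ and $\|uy\|\le CD_0\sigma\,q(y)^{1/2}$ on $E$.

The proof occupies Subsections A–D.

### A. Duality

We use the standard criterion behind Maurey's theorem. It suffices to prove, with $A_0=CD_0\sigma$, that finite families $y_k\in E$ and $z_l\in X$ satisfy

$$
\sum y_k\otimes y_k\le\sum z_l\otimes z_l\quad\Longrightarrow\quad\sum\|uy_k\|^2\le A_0^2\sum\|z_l\|^2, \tag{10}
$$

where the first inequality is in the semidefinite order. Indeed, for a symmetric tensor $\Sigma$ let

$$
\pi(\Sigma)=\inf\Big\{A_0^2\sum\|z_l\|^2-\sum\|uy_k\|^2:\ \Sigma+\sum y_k\otimes y_k\le\sum z_l\otimes z_l\Big\}.
$$

By (10), $\pi(0)=0$, so $\pi$ is finite and sublinear. Choose a linear functional $\ell\le\pi$. Then $q(x)=A_0^{-2}\ell(x\otimes x)$ has the required properties.

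After padding with zeros, regard the two families as functions $Y:\Omega\to E$ and $Z:\Omega\to X$ on one finite set. For any vector-valued function write $\|Z\|^2=\sum_\omega\|Z(\omega)\|^2$, and normalize so that $\|Z\|=1$. Operators on $\ell_2(\Omega)$ act on vector-valued functions coordinatewise.

The hypothesis of (10) says that $\phi(Z)\mapsto\phi(Y)$, $\phi\in X^*$, is a well-defined contraction. Extending it, we have $Y=VZ$ for a contraction $V$ of $\ell_2(\Omega)$. We must show that $\|uY\|\le CD_0\sigma$.

Three elementary facts about an operator $T$ on $\ell_2(\Omega)$ will be used.

- On functions with values in any normed space, its norm is at most $\operatorname{rank}(T)\|T\|$.
- On functions with values in a $D$-Euclidean space, its norm is at most $D\|T\|$.
- If its matrix has nonnegative entries, its norm on vector-valued functions is at most $\|T\|$.

### B. An Approximate Martingale

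Given a partition of $\Omega$ and a weight $a\ge0$, consider the orthogonal projection onto the span of the functions $a1_A$, where $A$ runs over the cells. We call it an *averaging projection*. By the third fact, it is a contraction on vector-valued functions.

Such projections can nearly reproduce any subspace $H\subset\ell_2(\Omega)$. Let $h_1,\dots,h_n$ be an orthonormal basis of $H$, and put $a=(\sum h_k^2)^{1/2}$. Given $0<\varepsilon<1$, partition $\Omega$ by the values of the $h_k/a$, rounded to multiples of $\varepsilon/n$. There are at most $(3n/\varepsilon)^n$ cells. For this partition and any refinement of it,

$$
\|(1-P)h\|\le\varepsilon\|h\|,\qquad h\in H. \tag{11}
$$

Let $N_0=M$ and $N_{j+1}=2^{N_j^4}$, and put $P_j=0$ for $j\le0$. We construct averaging projections $P_1,P_2,\dots$ with nested partitions, where $P_j$ has at most $N_j$ cells. Write

$$
\Delta_j=P_j-P_{j-1},\qquad Y_j=\Delta_jY,\qquad U_j=Y_j+Y_{j-3}+Y_{j-6}+\cdots.
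$$

Note that $Y_j$ and $U_j$ take values in $E$.

Suppose that $j\ge0$ and that the projections up to $P_j$ have been chosen. If $j\ge1$, then on each cell $A$ of $P_j$ the values of $P_jU_{j-1}$ are nonnegative multiples of one vector $\xi_A\in E$. Put $E_A=E_{u\xi_A}$. An Auerbach basis of $E/E_A$ provides at most $M$ unit functionals $\phi_{A,l}$, which we extend to $X$ with norm one, such that

$$
\operatorname{dist}(y,E_A)\le\sum_l|\phi_{A,l}(y)|,\qquad y\in E. \tag{12}
$$

Starting with $H_{-1}=\{0\}$, let $H_j\subset\ell_2(\Omega)$ be spanned by $H_{j-1}$ and

- the ranges of $P_j$, $VP_j$ and $V^*P_j$;
- the coordinate functions $Z[i]$, for $i\in I(N_j)$;
- the functions $1_A\phi_{A,l}(Y)$, for the cells $A$ of $P_j$, if $j\ge1$.

Then $\dim H_j\le(M+4)\sum_{i\le j}N_i\le N_j^3$. Apply (11) with $\varepsilon=N_j^{-3}$, and refine by the preceding partition. This defines $P_{j+1}$, with at most $N_j(3N_j^6)^{N_j^3}\le N_{j+1}$ cells. Once $N_{j+1}\ge|\Omega|$, we take $P_{j+1}$ to be the identity.

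Since the spaces $H_j$ increase,

$$
\|(1-P_i)h\|\le N_j^{-3}\|h\|,\qquad h\in H_j,\quad i>j. \tag{13}
$$

### C. Energy of the Increments

We first show that

$$
\sum_j\|\Delta_jZ\|^2\le C. \tag{14}
$$

For $j\ge1$, apply (6) with $x=P_jZ(\omega)$, $v=\Delta_{j+1}Z(\omega)$ and $n=N_{j-1}$, and sum over $\omega$. By homogeneity, the function $\omega\mapsto J_{P_jZ(\omega)}$ is fixed by $P_j$. The sum of the linear terms is therefore at most, in modulus,

$$
2\|P_j\Delta_{j+1}Z\|=2\|P_j(1-P_{j+1})Z\|\le2N_j^{-2}.
$$

Here we used (13) for the adjoint, and $\operatorname{rank}P_j\le N_j$.

Also by (13), each coordinate of $\Delta_{j+1}Z$ in $I(n)$ has norm at most $2n^{-3}$. Erasing these coordinates thus changes $\Delta_{j+1}Z$ by at most $2n^{-2}$. We conclude that

$$
\|\Delta_{j+1}Z\|^2\le C\big(\|P_{j+1}Z\|^2-\|P_jZ\|^2\big)+C'N_{j-1}^{-2},
$$

where $C'$ also depends only on $K$. The differences telescope, and $\|P_jZ\|\le1$. This proves (14).

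Next we transfer (14) to $Y$. With $Z_j=(P_{j+1}-P_{j-2})Z$, we have

$$
Y_j=\Delta_jV(1-P_{j+1})Z+\Delta_jVP_{j-2}Z+\Delta_jVZ_j. \tag{15}
$$

The range of $V^*\Delta_j$ lies in $H_j$ and has dimension at most $2N_j$. Hence the first term has norm at most $2N_j^{-2}$. The second term vanishes for $j\le2$. For $j\ge3$ its norm is at most $2N_{j-2}^{-2}$, because the range of $VP_{j-2}$ lies in $H_{j-2}$.

In the third term, $\Delta_jV$ is a contraction of $\ell_2(\Omega)$, since a difference of orthogonal projections has norm at most one. The values of $Z_j$ span a space of dimension at most $2N_{j+1}$. Note that $2N_{i+1}\le\exp_2(N_i)$ for all $i$.

For $j\le2$, this dimension is at most $\exp_6(M)$, so the term is at most $D_0\|Z_j\|$. For $j\ge3$, put $n=N_{j-3}$. The values of $Q_nZ_j$ span a space of dimension at most $\exp_8(n)$, which is $D$-Euclidean by Lemma 2. By (13), each erased coordinate has norm at most $2n^{-3}$. The third term is therefore at most $D\|Z_j\|+2n^{-2}$.

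Each $Z_j$ is a sum of three consecutive increments of $Z$. Thus (14) and (15) give

$$
\sum_j\|Y_j\|^2\le CD_0^2. \tag{16}
$$

### D. Summing the Increments

Fix $j\ge1$ and put $U_j'=P_{j+1}U_j$. By (13) and the rank bound,

$$\|U_j-U_j'\|\le N_j^{-3}\sum_{i\le j}2N_i\le4N_j^{-2}.$$

Moreover, $\|uU_j'\|\le\|uU_j\|$.

For $\omega$ in a cell $A$ of $P_{j+1}$, let $\delta(\omega)=\operatorname{dist}(Y_{j+3}(\omega),E_A)$. The partitions are nested, so multiplication by $1_A$ commutes with $\Delta_{j+3}$. Hence

$$
\|1_A\phi_{A,l}(Y_{j+3})\|=\big\|\Delta_{j+3}\big(1_A\phi_{A,l}(Y)\big)\big\|\le2N_{j+1}^{-3},
$$

by (13) and $\|\phi_{A,l}(Y)\|\le\|\phi_{A,l}(Z)\|\le1$. Summing over $A$ and $l$ in (12) gives $\|\delta\|\le2/N_{j+1}$.

By homogeneity, (9) holds on $E_A$ for $f=uU_j'(\omega)$. Apply it to the point of $E_A$ nearest to $Y_{j+3}(\omega)$. This yields

$$
\|uU_j'(\omega)+uY_{j+3}(\omega)\|\le\big(\|uU_j'(\omega)\|^2+\sigma^2\|Y_{j+3}(\omega)\|^2\big)^{1/2}+2\sigma\delta(\omega).
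$$

Taking norms over $\Omega$,

$$
\|uU_{j+3}\|\le\big(\|uU_j\|^2+\sigma^2\|Y_{j+3}\|^2\big)^{1/2}+4\sigma\big(N_j^{-2}+N_{j+1}^{-1}\big).
$$

The error terms are summable, and $U_j=Y_j$ for $j\le3$. By induction and (16), $\|uU_j\|\le CD_0\sigma$ for all $j$. For large $j$ we have $Y=U_j+U_{j+1}+U_{j+2}$. This proves (10), and with it Proposition 1. □

*Proof of Theorem 2:* Assume $\|u\|=1$. Given $f$, let $\psi$ be a norming functional for it, and put $E_f=\ker(\psi u)$. For $y\in E_f$ we have $\|f-uy\|\ge\|f\|$. Thus (2) gives (9) with $\sqrt2\sigma$ in place of $\sigma$. Apply Proposition 1 with $M=64$, taking $D_0$ from John's theorem. □

## VII. Error Analysis for Large $p$

Theorem 2 gives $M_p(X)\le C\sqrt p$. To remove the factor $\sqrt p$, we show that on a locally Euclidean domain it is caused by a limited number of directions.

**Lemma 4:** For each $D\ge1$ there are $p_0$ and $\sigma\ge1$, depending only on $D$, with the following property. Let $p_0\le p<\infty$, and suppose that all subspaces of $E$ of dimension at most $\exp_2(p)$ are $D$-Euclidean. If $u:E\to\ell_p^m$ and $\|u\|\le1$, then for each $f\in\ell_p^m$, inequality (9) holds on a subspace of codimension at most $\exp_3(p)$.

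*Proof:* We may assume that $\|f\|_p=1$. Fix an integer $2\le k<p$, and put

$$
[g]_k=\Big(\sum_s|f[s]|^{p-k}|g[s]|^k\Big)^{1/k},\qquad \nu=\lfloor p/k\rfloor,\qquad N=2^{\lceil p\rceil^3}.
$$

We claim that on a subspace of codimension at most $3^N$,

$$
[uy]_k\le4D\nu^{-1/2}\|y\|. \tag{17}
$$

Assume the contrary. We can then successively choose unit vectors $\theta_1,\dots,\theta_N$ violating (17), such that $\theta_i$ is annihilated by fixed norming functionals of all $\{0,\pm1\}$-combinations of its predecessors. For large $p$, their span carries an inner product norm with $|y|\le\|y\|\le D|y|$.

Most pairs of these vectors are nearly orthogonal, by the following averaging argument in the style of James [16]. Fix $j$, and suppose that $|\langle\theta_i,\theta_j\rangle|>1/p$ for $2^t$ indices $i$. Change the signs of these vectors so that the inner products are positive. Keeping their order, form their averages over dyadic blocks.

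Each average has norm greater than $1/p$. The norming functional of the left half of a block annihilates the right half. The averages of the two halves therefore differ by more than $1/(Dp)$ in the norm $|\cdot|$. Applying the parallelogram law at all $t$ levels gives $t/(4D^2p^2)\le1$. Thus each $j$ has at most $2^{4D^2p^2+1}$ such indices.

Choose $i_1,\dots,i_\nu$ independently and uniformly from $\{1,\dots,N\}$. For large $p$, with probability at least $1-p^{-p}$, we have $|\langle\theta_{i_a},\theta_{i_b}\rangle|\le1/p$ for all $a\ne b$. In that event $\|\sum_a\pm\theta_{i_a}\|\le D\sqrt{2\nu}$ for all signs. In any event this norm is at most $p$. With $g_i=u\theta_i$, it follows that

$$
\mathbb E\Big\|\sum_a|g_{i_a}|\Big\|_p^p\le\sum_{\text{signs}}\mathbb E\Big\|\sum_a\pm g_{i_a}\Big\|_p^p\le2^\nu\big((2D^2\nu)^{p/2}+1\big)\le(4D\sqrt\nu)^p.
$$

Let $\bar g=(N^{-1}\sum_i|g_i|^k)^{1/k}$. By independence and the arithmetic–geometric mean inequality, we have entrywise

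$$
\bar g^{\,k\nu}=\mathbb E\prod_a|g_{i_a}|^k\le\mathbb E\Big(\frac1\nu\sum_a|g_{i_a}|\Big)^{k\nu}.
$$

Since $k\nu\le p$, the last two displays give $\|\bar g\|_p\le4D\nu^{-1/2}$. By Hölder's inequality, $N^{-1}\sum_i[g_i]_k^k=[\bar g]_k^k\le\|\bar g\|_p^k$. This contradicts the choice of the $\theta_i$, and proves (17).

Let $E_f$ be the intersection of these subspaces, over all $k$, with the kernel of $y\mapsto\langle|f|^{p-2}f,uy\rangle$. For large $p$ its codimension is at most $p3^N\le\exp_3(p)$. On $E_f$ we have $[uy]_k\le6D\sqrt{k/p}\,\|y\|$.

Taylor's formula, with the Hölder continuity of the derivative of order $\lceil p\rceil-1$, gives for real $a,b$

$$
|a+b|^p\le|a|^p+p|a|^{p-2}ab+\sum_{2\le k<p}\frac{p^k}{k!}|a|^{p-k}|b|^k+2|b|^p.
$$

Let $y\in E_f$ with $t=\|y\|\le1$, and put $\xi=(6eD)^2pt^2$. Summing over the entries and using $k!\ge(k/e)^k$,

$$
\|f+uy\|_p^p\le1+\sum_{k\ge2}(\xi/k)^{k/2}+2t^2\le1+4(e^\xi-1)\le e^{4\xi}.
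$$

Here we bounded the term $k=2l$ by $\xi^l/l!$, and the term $k=2l+1$ by $\xi^l/l!+\xi^{l+1}/(l+1)!$.

Thus $\|f+uy\|_p^2\le e^{8(6eD)^2t^2}\le1+\sigma^2t^2$, with $\sigma$ depending only on $D$. For $t\ge1$, the triangle inequality gives the bound $1+3t^2$. □

*Proof of Theorem 1:* By Lemma 1 and Section IV-A, it remains to extend an operator $u:E\to\ell_p^m$ of norm one with a bound independent of $p\ge2$. For $p=\infty$, use the Hahn–Banach theorem on each entry. For $p$ below a threshold depending on $K$, use Theorem 2.

For larger $p$, let $n=\lfloor p\rfloor$, $X'=Q_nX$ and $E'=E\cap X'$. By Lemma 2, all subspaces of $X'$ of dimension at most $\exp_{10}(n)$ are $D$-Euclidean. By Lemma 4, we may apply Proposition 1 in $X'$, with $M=\exp_3(n+1)$ and $D_0=D$. Hence $u|_{E'}$ has an extension $u'$ to $X'$ of norm at most $C$.

The remainder $v=u-u'Q_n|_E$ has norm at most $1+C$, and vanishes on a subspace of codimension at most $n$. Let $\phi_1,\dots,\phi_m$ be its entries. The unit sphere of $E/\ker v$ has a $\frac12$-net $\mathcal N$ with at most $5^n$ points, so

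$$
\sum_s\|\phi_s\|^p\le2^p\sum_{y\in\mathcal N}\|vy\|_p^p\le2^p5^n\|v\|^p\le10^p\|v\|^p.
$$

Extending each $\phi_s$ by the Hahn–Banach theorem therefore extends $v$ with norm at most $10\|v\|$. Adding $u'Q_n$ gives the required extension of $u$. □

## VIII. The Range $p<2$

Condition (1) gives no guarantee below $p=2$. The example also provides a non-Hilbertian prior for Corollary 1 without appeal to the theory of Tsirelson's space.

**Theorem 3:** There is a prior $X$ satisfying (1), with $K=6$, for which $\Lambda_p(X)=\infty$ for every $1\le p<2$.

### A. The Prior

We use two families of Schreier type, following Tsirelson's construction [14]. Let $\Gamma$ be the disjoint union of the squares $\Gamma_j=\mathbb Z_j\times\mathbb Z_j$, $j\ge1$, and enumerate it by the positive integers.

Let $\mathcal R_0$ consist of the sets that meet at most one row of each square. Let $\mathcal R_{l+1}$ consist of all unions $A_1\cup\dots\cup A_n$, where $n\ge1$, $A_k\in\mathcal R_l$ and $A_k\subset[n,\infty)$.

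By induction, each $\mathcal R_l$ is closed under taking subsets, and each of its members meets a number of rows of $\Gamma_j$ that is bounded in $j$. Each $\mathcal R_l$ is also compact in $\{0,1\}^\Gamma$. Indeed, along a sequence of such unions, either $n$ has a constant subsequence or the sets tend to $\emptyset$.

Call $\omega=\sum_{l\ge0}2^{-l-1}1_{A_l}$, with $A_l\in\mathcal R_l$, an *elementary weight*. These weights form a compact set under pointwise convergence. Let $\mathcal K_R$ be its closed convex hull. On finitely supported vectors put

$$\|f\|_*^2=\max_{\omega\in\mathcal K_R}\sum\omega f^2,$$

and let $X_R$ be the completion of the finitely supported vectors under the dual norm. The unit vectors form a normalized 1-unconditional basis. By the minimax theorem, for finitely supported $x$,

$$
\|x\|^2=\sup_f\big(2\langle f,x\rangle-\|f\|_*^2\big)=\min_{\omega\in\mathcal K_R}\sum x^2/\omega. \tag{18}
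$$

Since $\mathcal R_0\subset\mathcal R_l$ for all $l$, we have $\|x\|\le\|x\|_2$ whenever the support of $x$ belongs to $\mathcal R_0$.

For disjoint vectors $\|\sum f_k\|_*^2\le\sum\|f_k\|_*^2$, and duality gives the lower estimate in (1) with constant one.

For $n$ disjoint vectors supported in $[n,\infty)$, taking unions of their optimal sets at each level gives $\|\sum f_k\|_*^2\ge\frac12\sum\|f_k\|_*^2$. Among any $2n-1$ disjoint vectors, at least $n$ are supported there. Hence, if the $f_k$ are disjoint and $\|\sum f_k\|_*\le1$, the $k$th largest of their norms is at most $2/\sqrt k$. Duality now gives the upper estimate in (1) with constant 4.

Define $\mathcal K_C$ and $X_C$ in the same way from columns. Then $X=X_R\oplus_2X_C$ satisfies (1) with $K=4\sqrt2<6$.

### B. Failure of Linear Processing

Fix $1\le p<2$ and $\varepsilon>0$, and let $1/\tau=1/p-1/2$, so that $\tau\ge2$. Split $\Gamma_j$ into its $j$ cyclic diagonals $\delta$. Each diagonal meets every row and every column once. Define

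$$
\psi_j(\omega,\omega')=\frac1j\sum_{\delta\subset\Gamma_j}\max_\delta(\omega\omega'),\qquad \omega\in\mathcal K_R,\quad\omega'\in\mathcal K_C.
$$

For a pair of elementary weights and a fixed $l$, the product $\omega\omega'$ exceeds $2^{-l}$ at only a bounded number of points of each square. Thus the continuous functions $\psi_j\in[0,1]$ tend pointwise to zero on the compact set of such pairs.

By Mazur's lemma, there is a finitely supported probability vector $\beta$ with $\sum_j\beta_j\psi_j\le\varepsilon$ on that set. By separate convexity, this bound holds on all of $\mathcal K_R\times\mathcal K_C$.

Let $E$ consist of the pairs $(x,x)$ with $x$ supported on the squares where $\beta_j>0$. Put $w=(\beta_j/j)^{1/\tau}$ on $\Gamma_j$, and let $\epsilon_\gamma$ be independent random signs. Define

$$
u(x,x)=\Big(\sum_{\gamma\in\delta}\epsilon_\gamma w[\gamma]x[\gamma]\Big)_\delta .
$$

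The target carries the norm $(\sum_\delta\mathbb E|g_\delta|^p)^{1/p}$, and is isometric to some $\ell_p^m$.

If $\|(x,x)\|\le1$, then (18) provides weights with $\sum x^2/\sqrt{\omega\omega'}\le1$. Hölder's inequality gives

$$
\|u(x,x)\|\le\Big(\sum_\delta\|wx1_\delta\|_2^p\Big)^{1/p}\le\Big(\sum_j\frac{\beta_j}j\sum_{\delta\subset\Gamma_j}\max_\delta(\omega\omega')^{\tau/4}\Big)^{1/\tau}\le\varepsilon^{1/(2\tau)}.
$$

The last step uses $\omega\omega'\le1$, $\tau/4\ge1/2$ and the Cauchy–Schwarz inequality.

Now let $\tilde u$ be any linear extension of $u$ to $X$. For $\gamma$ on the diagonal $\delta$, define $\alpha_\gamma$ by

$$w[\gamma]\alpha_\gamma=\mathbb E\big[\epsilon_\gamma\,\tilde u(b_\gamma,0)_\delta\big].$$

The corresponding coefficient for $(0,b_\gamma)$ is $1-\alpha_\gamma$.

Choose one row in each square, and let $A$ be their union. Let $x$ equal $\eta_\gamma(\beta_j/j)^{1/2}$ on $A\cap\Gamma_j$ and zero elsewhere, where the $\eta_\gamma$ are new independent signs. Then $\|(x,0)\|\le1$. Correlate the entry $\delta$ of $\tilde u(x,0)$ with $\epsilon_\gamma\eta_\gamma$, where $\gamma$ is the point of $A\cap\delta$. This gives

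$$
\|\tilde u\|^p\ge\sum_j\frac{\beta_j}j\sum_{\gamma\in A\cap\Gamma_j}|\alpha_\gamma|^p.
$$

The same holds for columns, with $1-\alpha_\gamma$. Averaging over the choices of rows and columns and adding,

$$2\|\tilde u\|^p\ge\min_\alpha\big(|\alpha|^p+|1-\alpha|^p\big)=2^{1-p}.$$

Thus $\|\tilde u\|\ge1/2$, whereas $\|u\|\le\varepsilon^{1/(2\tau)}$. Since $\varepsilon$ is arbitrary, $M_p(X)=\infty$, and Lemma 1 completes the proof of Theorem 3. □

## IX. Summary

We have characterized the real priors with an unconditional basis for which linear processing of generalized samples is uniformly near-minimax in $\ell_p$, $2<p<\infty$. The criterion (1) does not depend on $p$, and it admits priors that are not equivalent to any Hilbert norm. It yields one constant on the whole range $2\le p\le\infty$, and this range cannot be enlarged.

Three questions are not settled here: the characterization for spaces without an unconditional basis, whether one linear method can serve all $p\ge2$ at once, and whether finiteness of $\Lambda_p$ for every $1\le p\le\infty$ forces the prior to be Hilbertian.

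## Appendix: Necessity of (1)

This implication is due to [7]. For completeness we give a proof, based on the graph argument of [6].

Assume that $M_p(X)<\infty$ for some $2<p<\infty$. Let $x_1,\dots,x_n$ be disjoint unit vectors, and let $G$ be $\mathbb R^n$ with the norm $\|a\|_G=\|\sum a_kx_k\|$. Dvoretzky's theorem, applied in the subspace $X_0$ of Lemma 1, embeds $G\oplus_\infty\ell_2^n$ in $X$ with bounded distortion.

By Rosenthal's theorem [17], the spaces $(\mathbb R^n,\max(\|a\|_p,t\|a\|_2))$, $0<t\le1$, are uniformly isomorphic to uniformly complemented subspaces of the spaces $\ell_p^m$. Hence operators from subspaces of $G\oplus_\infty\ell_2^n$ into these spaces extend with a constant $B\ge1$ that depends only on $p$ and $M_p(X)$.

*Lower estimate.* Let $L$ and $s$ be the norms of the identity from $G$ to $\ell_p^n$ and to $\ell_2^n$, respectively. Put $t=1/(2BL)$. The map $(a,ta)\mapsto a$ is a contraction into the norm $\max(\|a\|_p/L,t\|a\|_2)$.

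Extend it and average over coordinate sign changes. The result is a map $(a,b)\mapsto\alpha a+\beta b$ of norm at most $B$, with $\alpha_k+t\beta_k=1$. Since $|\beta_k|\le BL$, we have $\alpha_k\ge1/2$. Therefore $s\le2B/t=4B^2L$. By Hölder's inequality $L\le s^{2/p}$, so $s\le(4B^2)^{p/(p-2)}$.

*Upper estimate.* Choose a nonempty set $A$ maximizing $\lambda=\|1_A\|_G/\sqrt{|A|}$, and let $k=|A|$. By maximality, a norming functional of $1_A$ has entries at least $\lambda(\sqrt k-\sqrt{k-1})$ on $A$. Hence $\|a\|_G\ge\lambda\|a\|_1/(2\sqrt k)$ on $\mathbb R^A$.

By Kashin's theorem [9], there is a subspace $E\subset\mathbb R^A$ of dimension at least $k/2$ on which $\|a\|_1\ge\kappa\sqrt k\|a\|_2$, where $\kappa>0$ is absolute. The identity from $E\subset G$ to $\ell_2^n$ has norm at most $2/(\kappa\lambda)$.

Extend it, and compose with the orthogonal projection onto $E$. We obtain a projection of $\mathbb R^A$ with trace at least $k/2$, whose diagonal entries are at most $2B/(\kappa\lambda)$. Thus $\lambda\le4B/\kappa$, which gives the upper estimate in (1). □
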